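# Verifying Contracts with All Additive Catamorphisms of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracts of programs on algebraic data types (ADTs) can be verified by transforming constrained Horn clauses (CHCs) into clauses on integers and booleans. Catamorphism-based transformations replace each ADT term by the values of finitely many catamorphisms, which are supplied by the user or sought among templates. We give a transformation that needs only a degree bound $k$. It terminates and is sound for all CHCs on ADTs, linear integer arithmetic, and booleans.

When the integers stored in ADTs are only compared with one another, the transformation is also complete for an infinite class of proofs. Its output is satisfiable exactly when the abstraction of the input by some additive catamorphism of degree $k$ has a model given by linear equations. The catamorphism may take values in any abelian group, with arbitrary weights and any number of parameters. If the model is also required to be linear in the remaining integer arguments, its existence is decidable. The resulting procedure proves a contract for which every abstraction by finitely many linear-arithmetic catamorphisms fails. Without a bound on the degree, the existence problem is undecidable.

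## 1 Introduction

A contract relates the inputs and outputs of a function by a precondition and a postcondition. Its validity can be expressed as the satisfiability of a set of constrained Horn clauses (Bjørner et al. 2015). CHC solvers work well on integers and booleans. Lists and trees are harder, because their invariants usually involve recursively defined functions.

De Angelis et al. (2022) address this difficulty for contracts specified by *catamorphisms*, that is, by structurally recursive functions. Their main result is that an algorithm $\mathcal T_{cata}$, which removes all ADT terms, terminates and is sound: if its output is satisfiable, the contracts are valid. The user supplies the catamorphisms and a contract for every program predicate. When the output is unsatisfiable, nothing is learned about other choices of catamorphisms.

Later work dispenses with the auxiliary contracts and leaves the automatic choice of catamorphisms as an open problem (De Angelis et al. 2024). The solver Catalia (Katsura et al. 2025) searches for catamorphisms among templates of increasing size, but its failure does not rule out larger ones. All these abstractions represent a term by a fixed finite tuple of basic values.

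In this paper we show that an infinite class of catamorphisms can be tried at once. An *additive catamorphism of degree $k$* adds up weights attached to the subsequences of length at most $k$ of a list, or of a path in a tree. A *certificate* is a model, given by linear equations, of the abstraction by such a catamorphism. Our contributions are as follows.

(i) We define an algorithm $\mathcal T_k$ that removes ADTs from an arbitrary set of CHCs. It terminates and is sound, and we characterize exactly when its output is satisfiable (Section 5).

(ii) For clauses that only compare the integers stored in ADTs, we prove that the output is satisfiable if and only if a certificate of degree $k$ exists, for any group and any weights. If the certificate must also be linear in the other integer arguments, its existence is decidable. This solves the problem of choosing catamorphisms for this class of proofs (Section 5).

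(iii) We show that $\mathcal T_k$ can replace the last step of a catamorphic abstraction without losing any proof. It also proves a contract that no abstraction by finitely many linear-arithmetic catamorphisms proves (Sections 3 and 6).

(iv) We prove that the existence of a certificate of unspecified degree is undecidable (Section 6).

Our completeness result concerns certificates. A valid contract need not have one.

## 2 Preliminaries on Constrained Horn Clauses

A *constraint* is a quantifier-free formula of linear integer arithmetic and boolean logic ($LIA\cup Bool$), possibly with the if-then-else operator $ite$. Integers and booleans are the *basic* sorts. ADTs are generated by finitely many constructors. We write a constructor term as $f(\bar a;t_1,\dots,t_q)$, where $\bar a$ lists the integer fields and $t_1,\dots,t_q$ the ADT fields. Boolean fields can be removed by splitting constructors.

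A *clause* has the form $H\leftarrow c,B_1,\dots,B_l$, where $c$ is a constraint, the $B_i$ are atoms, and $H$ is an atom or $\mathit{false}$. It is a *goal* if $H$ is $\mathit{false}$, and *definite* otherwise. We assume that the basic arguments of atoms and constructors are variables. Sets of clauses are finite. A set is *satisfiable* if it has a model in which constraints and constructors have their standard meaning. The *erasure* $er(S)$ of a set $S$ is obtained by deleting all ADT arguments.

A contract for a set $P$ of definite clauses is represented by a goal whose body describes a violation. The contracts are valid if and only if $P$ together with their goals is satisfiable (De Angelis et al. 2022, Theorem 1). We allow arbitrary goals.

A *marking* declares each integer argument position of a predicate to be a *key*, a *counter*, or a *control*. Boolean positions are controls. We write atoms as $p(\bar K,\bar Z,\bar N,\bar t)$, listing keys, controls, counters, and ADT arguments in this order. The *key variables* of a clause are those in key positions or in integer fields of constructors. Every set of clauses below comes with a marking.

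**Definition 1.** A set of clauses is a *comparison set* if, in every clause:

1. no key variable occurs in a counter or control position, and
2. key variables occur in the constraint only in comparisons ($=,<,\le,>,\ge$) between two key variables.

It has *finite control* if all its controls are boolean.

The other variables of a comparison set may be subject to arbitrary constraints. Comparison-based sorting programs and search tree operations are typical examples.

## 3 A Motivating Example

The program in Figure 1 sorts a list by exchanging adjacent elements that are out of order, and counts the exchanges. It may perform them in any order. The contract, goal 11, states that their number is the number of inversions of the input.

```
        /* ------ Program properties ------ */
 1. below(X,[],N) :- N=0.
 2. below(X,[H|T],N) :- N=ite(H<X,M+1,M), below(X,T,M).
 3. inv([],N) :- N=0.
 4. inv([H|T],N) :- N=A+B, below(H,T,A), inv(T,B).
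        /* ------ Program ------ */
 5. swap([X,Y|T],[Y,X|T]) :- X>Y.
 6. swap([H|T],[H|T1]) :- swap(T,T1).
 7. above(X,[]).                   /* [X|L] is sorted */
 8. above(X,[H|T]) :- X=<H, above(H,T).
 9. sort(L,L,N) :- N=0, above(X,L).
10. sort(L,R,N) :- N=M+1, swap(L,L1), sort(L1,R,M).
        /* ------ Contract ------ */
11. false :- ~(N=M), sort(L,R,N), inv(L,M).
```

*Figure 1. The set Swap.*

We mark the first arguments of `below` and `above` as keys, and the other integer arguments as counters. Then *Swap* is a comparison set with finite control.

A proof associates with each list $L$ its number $i_L$ of inversions and the function $c_L$, where $c_L(x)$ is the number of elements of $L$ smaller than $x$. Both are zero on the empty list, and

$$c_{[H|T]}(x)=c_T(x)+ite(H<x,1,0),\qquad i_{[H|T]}=i_T+c_T(H).\tag{1}$$

The following equations are inductive and exclude the body of goal 11 (see Appendix A).

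| Atom | Equations |
|---|---|
| `below(X,L,N)` | $N=c_L(X)$ |
| `inv(L,N)` and `sort(L,R,N)` | $N=i_L$ |
| `swap(L,R)` | $c_L=c_R$ and $i_L=i_R+1$ |
| `above(X,L)` | $i_L=0$ and $c_L(x)=0$ for all $x\le X$ |

The pair $(c_L,i_L)$ is a catamorphism with infinitely many integer components. In Section 6 we prove that no finite tuple of linear-arithmetic catamorphisms can replace it. Nevertheless, $\mathcal T_2$ turns *Swap* into a finite, satisfiable set of clauses on integers, for which a model can be computed. Neither (1) nor the table is part of its input.

## 4 Proving Contracts using Additive Catamorphisms

**Definition 2 (Additive catamorphisms).** Let $k\ge1$. An *additive catamorphism of degree $k$* consists of an abelian group $G$ and, for every constructor $f$ and integer tuple $\bar a$, a *structure map*

$$f^G(\bar a;v_1,\dots,v_q)=g_{f,\bar a}+\sum_{i=1}^q\bigl(v_i+\nu_{f,\bar a,i}(v_i)\bigr).$$

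Here $g_{f,\bar a}\in G$, the $\nu_{f,\bar a,i}$ are endomorphisms of $G$, and every composition of $k$ of these endomorphisms is zero. The value of a ground term is obtained by evaluating its constructors with the structure maps.

The dependence on $\bar a$ need not be definable or even computable. Length, size, sum, and the multiset of elements have degree 1. The pair in (1) has degree 2, with $G=\mathbb Z^{\mathbb Z}\times\mathbb Z$ and $\nu_H(c,i)=(0,c(H))$.

Any family of catamorphisms of degree $k$ is a single one, with values in the product group. Thus Definition 2 covers any number of catamorphisms, each taken at all values of its parameters.

**Definition 3 (Certificates).** A *certificate of degree $k$* for $S$ consists of an additive catamorphism of degree $k$ and a family of sets

$$I_p(\bar a,\bar z)\subseteq\mathbb Z^{j}\times G^{n}.$$

There is one set for each predicate $p$, with $j$ counters and $n$ ADT arguments, and each value $(\bar a,\bar z)$ of its keys and controls. We require that:

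1. each set is empty or a coset of a subgroup, and
2. every clause of $S$ is true when ADT variables range over $G$, constructors denote the structure maps, and $p(\bar a,\bar z,\bar n,\bar v)$ means $(\bar n,\bar v)\in I_p(\bar a,\bar z)$.

The solution set of any system of linear equations and congruences, finite or infinite, satisfies Condition 1. A certificate is thus linear in the counters and catamorphism values, and depends arbitrarily on the keys and controls.

**Theorem 1 (Correctness of certificates).** *If $S$ has a certificate, then $S$ is satisfiable.*

One catamorphism of each degree plays a special role. In defining it we let integer fields hold rational numbers, whose order has many automorphisms.

A *chain* of length $j$ is a word $\ell_1\cdots\ell_{j-1}e$. Each $\ell_h$ is a triple $(f,\bar a,i)$ and $e$ is a pair $(f,\bar a)$, where $f$ is a constructor, $\bar a$ is a tuple of rationals for its integer fields, and $i$ selects one of its ADT fields. Let $Ch_k$ be the set of chains of length at most $k$.

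For a set $\Omega$, let $\mathbb Z[\Omega]$ be the free abelian group with basis $\{[y]\mid y\in\Omega\}$. We write $v(y)$ for the coefficient of $[y]$ in $v$. The *chain catamorphism* has group $\mathbb Z[Ch_k]$ and is given by

$$g_{f,\bar a}=[(f,\bar a)],\qquad
\nu_{\ell}([y])=\begin{cases}[\ell y]&\text{if $y$ has length less than $k$,}\\ 0&\text{otherwise.}\end{cases}$$

It has degree $k$. On lists, it records the subsequences of length at most $k$ with their multiplicities.

For a finite set $A\subseteq\mathbb Q$, let $\Gamma_A$ be the group of order automorphisms of $\mathbb Q$ that fix each point of $A$. It acts on chains entrywise, and trivially on counters.

**Definition 4.** A certificate is *uniform* if it uses the chain catamorphism and each $I_p(\bar a,\bar z)$ is invariant under $\Gamma_A$, where $A$ is the set of entries of $\bar a$.

## 5 The Transformation Algorithm

Algorithm $\mathcal T_k$ expresses the existence of a uniform certificate by finitely many clauses. The group $\mathbb Z[Ch_k]$ has infinite rank in general, so the derived clauses work with sums of coefficients. They use *profiles* for the variables of a clause and *marginals* for the arguments of a predicate.

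Let $d$ be $k$ times the largest number of integer fields of a constructor. An *index set* is a finite disjoint union of sets $\mathbb Q^j$ with $0\le j\le d$. For instance, $Ch_k$ is an index set. For a predicate $p$ with $j$ counters and $n$ ADT arguments, we have

$$\mathbb Z\times\mathbb Z^j\times\mathbb Z[Ch_k]^n=\mathbb Z[\Omega_p]$$

for an index set $\Omega_p$. The *vector* of an atom $p(\bar a,\bar z,\bar n,\bar v)$ is $(1,\bar n,\bar v)\in\mathbb Z[\Omega_p]$.

**Definition 5 (Profiles and marginals).** Let $\Omega$ be an index set, let $v\in\mathbb Z[\Omega]$, and let $A\subseteq\mathbb Q$ be finite.

An *$A$-type* is an orbit of $\Gamma_A$ on $\Omega$. There are finitely many of them. The *profile* $\pi_A(v)$ assigns to each $A$-type $o$ the integer $\sum_{y\in o}v(y)$.

A *probe* over $A$ is a strictly increasing, possibly empty, tuple $\bar b$ of at most $d$ rationals outside $A$. Its *shape* is its $\Gamma_A$-orbit. A shape is determined by the number of entries in each of the $|A|+1$ open intervals of $\mathbb Q\setminus A$, which we call *gaps*.

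For $y\in\Omega$, let $\hat y$ be the probe listing the entries of $y$ outside $A$, and let $\hat y_J$ be its subtuple at the set $J$ of positions. Let $E_s$ be the finite set of pairs $(o,J)$ such that $o$ is an $A$-type and $\hat y_J$ has shape $s$ for $y\in o$. The *marginal* of $v$ at a probe $\bar b$ of shape $s$ is the tuple $m_{\bar b}(v)\in\mathbb Z^{E_s}$ with entries

$$m_{\bar b}(v)(o,J)=\sum\{v(y)\mid y\in o,\ \hat y_J=\bar b\}.$$

An automorphism of $\mathbb Q$ that maps $A$ to $A'$ induces bijections between the respective types, shapes, and sets $E_s$. They do not depend on the automorphism chosen, and we use them as identifications. All these finite objects are described by order relations and can be enumerated.

Now let $C\supseteq A$ be finite, and let $\kappa$ be a $\Gamma_C$-orbit of probes over $A$. Its members have a common shape $s(\kappa)$. We put

$$m_\kappa(v)=\sum_{\bar b\in\kappa}m_{\bar b}(v).\tag{2}$$

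Only finitely many summands are nonzero. Whether $y\in o$ and $\hat y_J\in\kappa$ depends only on the $C$-type of $y$. Hence every entry of $m_\kappa(v)$ is a sum of entries of the profile $U=\pi_C(v)$. We write $m_\kappa(U)$ for this tuple of linear expressions.

The algorithm is shown in Figure 2. Linear expressions in its atoms abbreviate fresh variables defined by equalities.

---

**Algorithm $\mathcal T_k$.**

*Input:* A marked set $S$ of clauses.

*Output:* The set $\mathcal T_k(S)$ of all clauses (3) and (4).

**Define.** For each predicate $p$, each $\alpha$ not exceeding its number of keys, and each shape $s$ over a set of $\alpha$ points, introduce a predicate $p_s(\bar K,\bar Z,\bar W)$. The integer tuple $\bar W$ is indexed by the set $E_s$ for $\Omega_p$. Output

$$p_s(\bar K,\bar Z,\bar W-\bar W')\leftarrow p_s(\bar K,\bar Z,\bar W),\ p_s(\bar K,\bar Z,\bar W').\tag{3}$$

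Then process each clause $B_0\leftarrow c,B_1,\dots,B_l$ of $S$ as follows. Let atom $B_i$ have predicate $p^i$, keys $\bar K_i$, and controls $\bar Z_i$.

**Split.** A *layout* consists of a map $\lambda$ from the key variables of the clause to $\mathbb Q$ and a probe $\bar b$ over $\lambda(\bar K_0)$. For a goal, $\bar b$ is empty. Choose one layout from each $\Gamma_\emptyset$-orbit and perform the next two steps for it. Let $C$ consist of the values of $\lambda$ and the entries of $\bar b$. Let the constraint $ord_\lambda$ state the strict inequalities and equalities that hold between the key variables under $\lambda$.

**Evaluate.** For each ADT variable $T$, take a tuple $U_T$ of fresh integer variables indexed by the $C$-types of $Ch_k$. Regard $U_T$ as the profile of $T$. Using $\lambda$ and the structure maps of the chain catamorphism, compute the profile $U_i$ of the vector of each atom $B_i$.

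**Replace.** Let $s$ be the shape of $\bar b$. Output

$$p^0_s\bigl(\bar K_0,\bar Z_0,m_{\{\bar b\}}(U_0)\bigr)\leftarrow c,\ ord_\lambda,\ \bigwedge_{i=1}^l\bigwedge_{\kappa}p^i_{s(\kappa)}\bigl(\bar K_i,\bar Z_i,m_\kappa(U_i)\bigr),\tag{4}$$

where $\kappa$ ranges over the $\Gamma_C$-orbits of probes over $\lambda(\bar K_i)$. For a goal, the head of (4) is $\mathit{false}$.

*Figure 2. The transformation algorithm.*

---

The Evaluate step is well defined. Indeed, prefixing a letter with entries in $C$ maps chains of the same $C$-type to chains of the same $C$-type. Thus each $U_i$ is a tuple of affine expressions in the counters and the variables $U_T$. In (4), the singleton $\{\bar b\}$ is a $\Gamma_C$-orbit because the entries of $\bar b$ lie in $C$.

**Example 1 (Swap, continued).** Take $k=2$, clause 4, and the empty probe, so that $C=\{\lambda(H)\}$. One entry $u$ of $U_T$ counts the elements of $T$ below $H$. A sum $j$ of other entries counts its inversions. The derived atom for `below` at the empty probe receives $A$ and $u$, the one for `inv` receives $B$ and $j$, and the head receives $N$ and $u+j$. Hence the relations $A=u$ and $B=j$ yield $N=u+j$.

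In clause 6, the marginal of `swap(T,T1)` at a probe $(b)$ contains the multiplicities of $b$ in both lists. The orbit $\kappa=\{(b)\mid b<\lambda(H)\}$ adds up these marginals. In this way the derived clause passes from equal multiplicities to equal numbers of elements below $H$. $\square$

We can now state our main results. Their proofs are in Appendix C.

**Theorem 2 (Termination).** *For every set $S$ and every $k\ge1$, Algorithm $\mathcal T_k$ terminates and returns a set of clauses on basic sorts.*

**Theorem 3 (Soundness and exactness).** *For every set $S$, the set $\mathcal T_k(S)$ is satisfiable if and only if $S$ has a uniform certificate of degree $k$. In particular, if $\mathcal T_k(S)$ is satisfiable, then so is $S$, and the contracts represented by its goals are valid.*

The main difficulty is that (4) imposes only finitely many conditions on profiles. We must find actual vectors with those profiles that satisfy all body atoms simultaneously. An averaging argument provides them (Appendix B).

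**Theorem 4 (Completeness for degree $k$).** *Let $S$ be a comparison set. Then $\mathcal T_k(S)$ is satisfiable if and only if $S$ has a certificate of degree $k$.*

**Theorem 5 (Decidability).** *Given $k$ and a comparison set $S$ with finite control, it is decidable whether $S$ has a certificate of degree $k$. If it has one, a Presburger-definable model of $\mathcal T_k(S)$ can be computed.*

## 6 Comparison with Earlier Transformations

An *LIA catamorphism* $h$ has a tuple $\bar X$ of basic parameters and a finite tuple of basic outputs. For each constructor $f$, it is given by a total function $f^h(\bar X,\bar a;Y_1,\dots,Y_q)$ whose graph is a constraint. It need not be additive. Finitely many catamorphisms in the sense of De Angelis et al. (2022), with base and combine functions given by constraints, can be tupled into one LIA catamorphism.

We construct the *decorated* set $S^h$ from $S$ in three steps.

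1. For each ADT variable $T$ of a clause, add a body atom $dom(T)$. The predicates $dom$, one per sort, are defined by $dom(f(\bar K;T_1,\dots,T_q))\leftarrow dom(T_1),\dots,dom(T_q)$.
2. Add to every atom the parameters $\bar X$ and a tuple $Y_t$ of variables for each ADT argument $t$. For each subterm $t=f(\bar K;t_1,\dots,t_q)$, add the constraint $Y_t=f^h(\bar X,\bar K;Y_{t_1},\dots,Y_{t_q})$.
3. If a goal calls a component of $h$ on $T$ with parameters $\bar X$, replace the call by an equality with that component of $Y_T$.

By induction on derivations, the least model of the decorated definite clauses consists of the old atoms, extended by arbitrary parameters and the corresponding values of $h$. So $S$ and $S^h$ are equisatisfiable. We call $er(S^h)$ the *catamorphic abstraction* of $S$ by $h$. Up to presentation, it is the ADT-free abstraction of De Angelis et al. (2024) and Katsura et al. (2025).

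**Theorem 6 (Comparison with catamorphic abstractions).**

*(i) Let $S$ be any set, let $h$ be an LIA catamorphism, and mark $S^h$ without counters. If $er(S^h)$ has a model, so does $\mathcal T_k(S^h)$. The same holds for Presburger-definable models.*

*(ii) The set $\mathcal T_2(\mathit{Swap})$ has a Presburger-definable model, whereas $er(\mathit{Swap}^h)$ is unsatisfiable for every LIA catamorphism $h$.*

Algorithm $\mathcal T_{cata}$ may also use different parameter values in different calls. An elementary device retains all the proofs it finds. Rename apart its output and $\mathcal T_k(S)$, replace $\mathit{false}$ in them by new atoms $\mathit{fail}_1$ and $\mathit{fail}_2$, and add the goal $\mathit{false}\leftarrow \mathit{fail}_1,\mathit{fail}_2$. The result is satisfiable exactly when one of the two sets is.

**Example 2 (Double reverse).** De Angelis et al. (2022, Section 4) mention list equality, and in particular the fact that reversing a list twice gives the same list, as lying outside their contracts. In a postcondition, list equality can be expressed with a parameter $X$. Let $h=(e,r,w)$ have value $(0,0,1)$ on the empty list, and let

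$$e_{[H|T]}=2e_T+ite(H{=}X,1,0),\quad r_{[H|T]}=r_T+ite(H{=}X,w_T,0),\quad w_{[H|T]}=2w_T.$$

The binary digits of $e_L$ mark the positions of $X$ in $L$. So two lists are equal exactly when their values of $e$ agree for all $X$.

Decorate the double reverse program by $h$, with $X$ and the list elements as keys and the outputs as counters. The result is a comparison set with finite control, and it has a certificate of degree 1 (Appendix A). Hence the procedure of Theorem 5 proves the contract. $\square$

Finally, the degree cannot be dropped from the input of that procedure.

**Theorem 7 (Unbounded degree).** *It is undecidable whether a set of clauses has a certificate of some degree, even for sets without variables of basic sort. In particular, a sufficient degree cannot be computed from the clauses.*

## 7 Related Work and Conclusions

Catamorphisms underlie decision procedures for ADT formulas (Suter et al. 2010) and CHC solvers that reason about given recursive functions (Govind V. K. et al. 2022). The closest methods to ours are those of De Angelis et al. (2022, 2024) and Katsura et al. (2025). Catalia's templates include catamorphisms that are not additive, so its search space is not contained in ours. By Theorem 6(i), any LIA catamorphism it finds can be combined with $\mathcal T_k$. Kobayashi et al. (2025) infer equations between lists by a different method.

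The computation of linear invariants goes back to Karr (1976), and to Granger (1991) for congruences. The iteration in the proof of Theorem 5 follows the idea of Reps et al. (2004) of enlarging an abstract value by counterexamples. Multiset equations have been used as invariants by Perrelle and Halbwachs (2010). Counting subsequences is also familiar. On lists, the chain catamorphism is a variant of the truncated Magnus expansion, and similar counts serve as potentials in resource analysis (Hoffmann et al. 2012).

Appendix B builds on linear algebra over ordered data. Bojańczyk et al. (2021) introduced the alternating sums used there, called *cogs*. They proved that, over a field, cogs span the vectors whose sums along each coordinate vanish. Yang et al. (2026, Section 8.5) describe invariant subspaces over a field by local sums of coefficients. Lemma 1 is the version of their description for integer coefficients and finitely many fixed points. We include a proof, but the idea is theirs. Our contribution is the finite Horn encoding, its exactness for clauses whose body atoms share ADT variables, and the resulting completeness and decidability theorems.

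We have not implemented $\mathcal T_k$. The number of layouts and types grows rapidly with $k$ and with the number of key variables, so an implementation should generate them on demand. It also remains to be seen how far completeness extends to inequalities and to programs that do arithmetic on stored elements.

## Appendix A: Certificates for the Examples

**Swap.** We check the table of Section 3 for arbitrary elements of $G=\mathbb Z^{\mathbb Z}\times\mathbb Z$, using only (1).

- Clauses 1, 3, and 7 hold because the empty list has value zero. Clauses 2 and 4 restate (1).
- In clause 5, both lists have the same $c$. Since $X>Y$, their values of $i$ are $i_T+c_T(X)+c_T(Y)+1$ and $i_T+c_T(X)+c_T(Y)$.
- In clause 6, the equation $c_T=c_{T1}$ implies that the same increments are added on both sides.
- In clause 8, we have $i_T+c_T(H)=0$, and $c_T(x)+ite(H<x,1,0)=0$ for $x\le X\le H$.
- Clause 9 follows from $i_L=0$, and clause 10 from $N=i_{L1}+1=i_L$.
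- In goal 11, the atoms give $N=i_L=M$.

**Double reverse.** The program is

```
rev([],[]).        rev([H|T],R) :- rev(T,S), snoc(S,H,R).
snoc([],H,[H]).    snoc([Y|S],H,[Y|R]) :- snoc(S,H,R).
drev(L,RR) :- rev(L,R), rev(R,RR).
```

The decorated goal forbids $e_L\ne e_{RR}$ when `drev(L,RR)` holds. Put $\chi_H=ite(H{=}X,1,0)$. Take the trivial group, interpret $dom$ as true, and use the following equations. They are linear for fixed keys.

| Atom | Equations |
|---|---|
| `snoc(S,H,R)` | $e_R=e_S+\chi_Hw_S,\quad r_R=2r_S+\chi_H,\quad w_R=2w_S$ |
| `rev(L,R)` | $e_R=r_L,\quad r_R=e_L,\quad w_R=w_L$ |
| `drev(L,RR)` | $e_L=e_{RR}$ |

The two facts hold by direct evaluation. For the recursive clause of `snoc`, we get

$$2e_R+\chi_Y=(2e_S+\chi_Y)+\chi_H(2w_S),\qquad r_R+\chi_Yw_R=2(r_S+\chi_Yw_S)+\chi_H,$$

and $2w_R=2(2w_S)$, as required. For the recursive clause of `rev`, we get $e_R=r_T+\chi_Hw_T$, $r_R=2e_T+\chi_H$, and $w_R=2w_T$. These are the values of $r$, $e$, and $w$ on $[H|T]$. For `drev`, we get $e_{RR}=r_R=e_L$.

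## Appendix B: Invariant Subgroups

We use the fact that every order-preserving bijection between finite subsets of $\mathbb Q$ extends to an order automorphism. The *points* of $v\in\mathbb Z[\Omega]$ are the rationals that occur in some $y$ with $v(y)\neq0$.

Marginals over $A$ are additive in $v$ and satisfy

$$m_{\gamma\bar b}(\gamma v)=m_{\bar b}(v)\qquad(\gamma\in\Gamma_A).\tag{5}$$

So, for a $\Gamma_A$-invariant subgroup $V$ of $\mathbb Z[\Omega]$, the subgroup $m_{\bar b}(V)$ depends only on the shape $s$ of $\bar b$. We denote it by $m_s(V)$.

**Lemma 1 (Membership).** *Let $V$ be a $\Gamma_A$-invariant subgroup of $\mathbb Z[\Omega]$. If $m_{\bar b}(v)\in m_{\bar b}(V)$ for every probe $\bar b$ over $A$, then $v\in V$.*

*Proof.* Subtracting an element of $V$ from $v$ affects neither the hypothesis nor the conclusion. For $r=0,\dots,d$ in turn, we subtract elements of $V$ so that all marginals at probes of length at most $r$ vanish. At the end $v=0$. Indeed, $y$ is determined by its $A$-type and by $\hat y$, so $v(y)$ is an entry of $m_{\hat y}(v)$.

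For $r=0$ there is one probe, and the hypothesis provides the element to subtract. Let $r\ge1$, and suppose that the marginals at shorter probes vanish. Fix a shape $s$ of length $r$. Define $F:\mathbb Q^r\to m_s(V)$ by $F(\bar b)=m_{\bar b}(v)$ if $\bar b$ is a probe of shape $s$, and $F(\bar b)=0$ otherwise.

*Step 1: the sum of $F$ along each coordinate is zero.* Fix all coordinates except the $i$-th, and call the remaining tuple $\bar b'$. The $(o,J)$ entry of $\sum_{b_i}F(\bar b)$ is

$$\sum\{v(y)\mid y\in o,\ \hat y_{J'}=\bar b'\},$$

where $J'$ is $J$ without its $i$-th element. This is either an empty sum or an entry of $m_{\bar b'}(v)$. In both cases it is zero.

*Step 2: decomposition of $F$.* Let $R_i$ be the set of points of $v$ in the gap that $s$ prescribes for coordinate $i$. Then $F$ vanishes outside $R_1\times\dots\times R_r$. For $x\in R_i$ other than the maximum, let $x^+$ be its successor in $R_i$. For $\bar x\in R_1\times\dots\times R_r$, put

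$$\Phi(\bar x)=\sum\{F(\bar b)\mid b_1\le x_1,\dots,b_r\le x_r\}\ \in m_s(V).$$

If $x_i=\max R_i$, the bound on $b_i$ is redundant, and $\Phi(\bar x)=0$ by Step 1. The bound is also redundant if coordinates $i$ and $i+1$ have the same gap and $x_{i+1}\le x_i^+$. In that case every nonzero summand has $b_i<b_{i+1}\le x_i^+$, and hence $b_i\le x_i$. Therefore $\Phi(\bar x)\ne0$ implies that all successors exist and

$$x_1<x_1^+<x_2<x_2^+<\dots<x_r<x_r^+.\tag{6}$$

For such $\bar x$ and $D\subseteq\{1,\dots,r\}$, let $\bar x^D$ be obtained by replacing $x_i$ by $x_i^+$ for $i\in D$. Put $\Delta_{\bar x}=\sum_D(-1)^{|D|}[\bar x^D]$. Recovering $F$ from its partial sums by inclusion and exclusion gives

$$F(\bar b)=\sum_{\bar x\text{ satisfying (6)}}\Delta_{\bar x}(\bar b)\,\Phi(\bar x).\tag{7}$$

*Step 3: each summand of (7) is realized in $V$.* Fix $\bar x$ satisfying (6), and choose $u_0\in V$ with $m_{\bar x}(u_0)=\Phi(\bar x)$. By applying an automorphism that fixes $A$ and $\bar x$, we may assume that no point of $u_0$ lies in any interval $(x_i,x_i^+]$. This is possible because, by (6), these intervals contain no point of $A$ or $\bar x$.

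For each $D$ there is then some $\gamma_D\in\Gamma_A$ that maps $\bar x$ to $\bar x^D$ and fixes the other points of $u_0$. Let $u=\sum_D(-1)^{|D|}\gamma_Du_0$, which belongs to $V$. For every probe $\bar b$,

$$m_{\bar b}(u)(o,J)=\sum_{y\in o}u_0(y)\cdot\Bigl(\sum_D(-1)^{|D|}[\gamma_D\hat y_J]\Bigr)(\bar b).$$

If $\hat y_J$ omits some $x_i$, the terms of the inner sum cancel in pairs. For $|J|\le r$, the only other case is $\hat y_J=\bar x$, and then the inner sum is $\Delta_{\bar x}$. Hence $m_{\bar b}(u)=\Delta_{\bar x}(\bar b)\Phi(\bar x)$ for $\bar b$ of shape $s$, and $m_{\bar b}(u)=0$ for all other probes of length at most $r$.

By (7), subtracting these vectors $u$, for all $\bar x$ and all shapes of length $r$, completes stage $r$. $\square$

A *$C$-average* is a finite formal sum $\theta=\sum_jn_j\gamma_j$ with $\gamma_j\in\Gamma_C$, $n_j\in\mathbb Z$, and $\sum_jn_j=1$. It acts on every $\mathbb Z[\Omega]$, and $\pi_C(\theta v)=\pi_C(v)$.

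**Lemma 2 (Averaging).** *For finite $C,R\subseteq\mathbb Q$, there is a $C$-average $\theta$ such that $\theta[\bar b]=\theta[\bar b']$ whenever $r\le d$ and $\bar b,\bar b'\in R^r$ lie in the same $\Gamma_C$-orbit.*

*Proof.* Form an index set with one copy of $\mathbb Q^r$ for each such pair. Let $z$ be the vector whose component in that copy is $[\bar b]-[\bar b']$. Let $V$ consist of all $\eta z$, where $\eta$ is an integer combination of elements of $\Gamma_C$ with coefficient sum zero. This is a $\Gamma_C$-invariant subgroup.

We apply Lemma 1 with $A=C$. The marginal of $z$ at the empty probe is its profile, which is zero. For a nonempty probe $\bar x$, choose $\gamma\in\Gamma_C$ such that $x_1$ is not a point of $\gamma z$. This is possible because $x_1\notin C$. Then

$$m_{\bar x}(z)=m_{\bar x}(z-\gamma z)\in m_{\bar x}(V).$$

So $z=\eta z$ for some $\eta$ with coefficient sum zero. The $C$-average $\theta=1-\eta$ satisfies $\theta z=0$, as required. $\square$

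**Lemma 3 (Realization).** *Let $\theta$ be as in Lemma 2, let $A\subseteq C$, and let $V$ be a $\Gamma_A$-invariant subgroup of $\mathbb Z[\Omega]$. Suppose that the points of $v$ lie in $R$, and that $m_\kappa(v)\in m_{s(\kappa)}(V)$ for every $\Gamma_C$-orbit $\kappa$ of probes over $A$. Then $\theta v\in V$.*

*Proof.* Let $\bar b$ be a probe over $A$ of length $r$, and let $\kappa$ be its $\Gamma_C$-orbit. Marginals of $v$ vanish at probes with an entry outside $R$. So, by (5),

$$m_{\bar b}(\theta v)=\sum_jn_j\,m_{\gamma_j^{-1}\bar b}(v)=\sum_{\bar b'\in\kappa\cap R^r}(\theta[\bar b'])(\bar b)\cdot m_{\bar b'}(v).$$

By Lemma 2, the integer $(\theta[\bar b'])(\bar b)$ is the same for all $\bar b'$ in this sum. Thus $m_{\bar b}(\theta v)$ is an integer multiple of $m_\kappa(v)$, and it lies in $m_{s(\kappa)}(V)$. Lemma 1 gives the result. $\square$

The average $\theta$ depends neither on $A$ nor on $V$. One average will therefore serve all atoms of a clause.

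## Appendix C: Proofs of the Theorems

**Theorem 1 (Correctness of certificates)**

*Proof.* Let $h(t)\in G$ be the value of a ground term $t$. Declare $p(\bar a,\bar z,\bar n,\bar t)$ true if $(\bar n,h(\bar t))\in I_p(\bar a,\bar z)$. Since $h$ commutes with the constructors, it maps each ground instance of a clause to an instance over $G$. That instance is true by Definition 3. $\square$

**Theorem 2 (Termination)**

*Proof.* Types, shapes, orbits of probes, and orbits of layouts are specified by a finite tag and an ordering, with ties, of boundedly many points. Each step of the algorithm enumerates finitely many such orderings and forms integer affine expressions. Clauses (3) and (4) contain no ADT terms. $\square$

**Theorem 3 (Soundness and exactness)**

*Proof.* Throughout, $A$ is the set of entries of $\bar a$. Layouts in the same orbit produce the same clause (4), up to renaming of variables.

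*From a model to a certificate.* Fix a model of $\mathcal T_k(S)$, and let $M_{p,s}(\bar a,\bar z)$ be the set of $\bar w$ for which $p_s(\bar a,\bar z,\bar w)$ holds. By (3), it is empty or a subgroup. Let $I_p(\bar a,\bar z)$ consist of the $(\bar n,\bar v)$ such that

$$m_{\bar b}(1,\bar n,\bar v)\in M_{p,s}(\bar a,\bar z)\quad\text{for every shape $s$ over $A$ and every probe $\bar b$ of shape $s$.}$$

This set is closed under $(u,v,w)\mapsto u-v+w$, so it is empty or a coset. It is $\Gamma_A$-invariant by (5).

Take a clause of $S$ and a valuation that satisfies its body in $I$. Let $\lambda$ be the valuation of the key variables, and let $v_T$ be the value of each ADT variable $T$. Let $\bar b$ be any probe over the keys of the head, or the empty probe for a goal. In the clause (4) for $(\lambda,\bar b)$, set $U_T=\pi_C(v_T)$.

By (2), each $m_\kappa(U_i)$ with $i\ge1$ is a sum of marginals of the vector of $B_i$. They all lie in the corresponding set $M_{p^i,s(\kappa)}$, which is therefore a subgroup and contains their sum. So the body of (4) holds. It follows that the clause is not a goal and that the head of (4) holds. Since $\bar b$ was arbitrary, the head of the original clause holds in $I$. Thus $I$ is a uniform certificate.

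*From a certificate to a model.* Let $I$ be a uniform certificate. Let $V_p(\bar a,\bar z)$ be the subgroup generated by $\{1\}\times I_p(\bar a,\bar z)$. It is $\Gamma_A$-invariant. Cosets are closed under integer combinations with coefficient sum 1, so

$$(1,\bar n,\bar v)\in V_p(\bar a,\bar z)\iff(\bar n,\bar v)\in I_p(\bar a,\bar z).\tag{8}$$

Declare $p_s(\bar a,\bar z,\bar w)$ true if $s$ is a shape over $A$ and $\bar w\in m_s(V_p(\bar a,\bar z))$. Then the clauses (3) hold.

Take a valuation that satisfies the body of a clause (4). Since $ord_\lambda$ holds, we may move the layout by an automorphism so that $\lambda$ gives the actual values of the key variables. For each ADT variable $T$, choose $v_T\in\mathbb Z[Ch_k]$ with $\pi_C(v_T)=U_T$. Let $v_i$ be the resulting vector of $B_i$, so that $\pi_C(v_i)=U_i$.

Let $R$ consist of $C$ and the points of all $v_T$, and let $\theta$ be given by Lemma 2. The body atoms of (4) are the hypotheses of Lemma 3 for $v_1,\dots,v_l$. Hence $\theta v_i\in V_{p^i}$ for all $i\ge1$, where we omit the keys and controls.

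The structure maps used in the clause are affine and commute with $\Gamma_C$. They therefore commute with $\theta$, which also fixes the leading 1 and the counters. So $\theta v_i$ is the vector of $B_i$ when each $T$ has value $\theta v_T$. By (8), this valuation satisfies the body of the original clause in $I$.

Consequently the clause is not a goal, and $\theta v_0\in V_{p^0}$. Since $\pi_C(\theta v_0)=U_0$, we obtain

$$m_{\{\bar b\}}(U_0)=m_{\bar b}(\theta v_0)\in m_s(V_{p^0}).$$

So the head of (4) holds. The last claim of the theorem follows from Theorem 1. $\square$

**Theorem 4 (Completeness for degree $k$)**

*Proof.* By Theorem 3, it suffices to turn an arbitrary certificate $I$ of degree $k$, with group $G$, into a uniform one.

Since $S$ is a comparison set, its clauses remain meaningful when key variables range over $\mathbb Q$. Let ADT variables range over $\mathbb Z[Ch_k]$. Let $I^*$ be the least set of atoms closed under the definite clauses and under the following rule: from three atoms with the same predicate, keys, and controls, and with vectors $u,v,w$, infer the atom with vector $u-v+w$.

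These rules are invariant under $\Gamma_\emptyset$, acting on keys and chains together. Hence so is $I^*$. In particular, each $I^*_p(\bar a,\bar z)$ is $\Gamma_A$-invariant, and it is empty or a coset.

Suppose that the body of a goal holds in $I^*$. A finite derivation witnesses this, and finitely many rationals occur in it as keys or in chains. After applying an automorphism, we may assume that all of them are integers. On the subgroup generated by the chains with integer entries, define a homomorphism $\varphi$ into $G$ by

$$\varphi([\ell_1\cdots\ell_{j-1}e])=\nu_{\ell_1}\cdots\nu_{\ell_{j-1}}(g_e),$$

where the right-hand side uses the catamorphism of $I$.

The map $\varphi$ sends prefixing by $\ell$ to application of $\nu_\ell$. On a chain of length $k$ this holds because a composition of $k$ endomorphisms $\nu$ is zero. Therefore $\varphi$ commutes with the structure maps. It also commutes with $u-v+w$. By induction, it maps every atom of the derivation to an atom true in $I$. Then $I$ violates the goal, which is a contradiction.

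So the restriction of $I^*$ to integer keys is a uniform certificate. $\square$

**Theorem 5 (Decidability)**

*Proof.* By Theorem 4, we must decide whether $\mathcal T_k(S)$ is satisfiable. We first eliminate keys and controls.

In each clause (4), assign truth values to the controls in all possible ways. Evaluate the key comparisons under $\lambda$, and drop $ord_\lambda$. Replace each atom $p_s(\bar K,\bar z,\bar W)$ by $p_{s,\omega,\bar z}(\bar W)$, where $\omega$ is the order type of $\lambda(\bar K)$. Add the analogue of (3) for each new predicate. Call the result $S'$.

A model of $S'$ gives a model of $\mathcal T_k(S)$ by a case distinction on order types and controls. This preserves Presburger definability.

Conversely, suppose that $\mathcal T_k(S)$ is satisfiable. Then $S$ has a certificate, so the set $I^*$ in the proof of Theorem 4 yields a uniform certificate. As $I^*$ is $\Gamma_\emptyset$-invariant, the model built from it in the proof of Theorem 3 depends on the keys only through their order type. Every layout has an integer representative, so this model gives a model of $S'$.

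It remains to compute the least model of the definite clauses of $S'$. For each predicate, keep a finite set of integer tuples, initially empty. Interpret the predicate as empty if that set is empty, and as the subgroup it generates otherwise. This interpretation is Presburger definable. So we can decide whether it violates a definite clause and, if it does, find a violating instance. Add the head tuple of that instance to the set for its predicate, and repeat.

By (3), the interpretation always stays within the least model. Each step enlarges it strictly. Ascending chains of subgroups of $\mathbb Z^n$ stabilize, so the process stops, and it stops at the least model. Finally, we check the goals in this model by Presburger arithmetic. $\square$

**Theorem 6 (Comparison with catamorphic abstractions)**

*Proof.* (i) Given a model of $er(S^h)$, interpret $p_s(\bar K,\bar Z,\bar W)$ as $p(\bar K,\bar Z)$. The clauses (3) hold trivially. The body of (4) contains $c$ and at least one atom for each $B_i$, namely the one for the empty probe. Hence (4) follows from the corresponding erased clause. This construction preserves definability.

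(ii) The first claim follows from Appendix A and Theorem 5.

For the second, let $h$ have $\delta$ outputs, with booleans read as 0 and 1, and put $n=\delta+1$. Fix any value of the parameters. We find lists $L,L'$ with $h(L)=h(L')$ that have $n$ and $n-1$ inversions, respectively.

A Presburger-definable function is piecewise affine with finitely many pieces, so it grows at most linearly. Hence there is a constant $\beta$ such that, for all $B\ge1$, the outputs of $h$ on lists of length $n$ with entries in $[2,2B]$ have absolute value at most $\beta B$. Thus $h$ takes $O(B^\delta)$ values on these lists. Among them, $\binom Bn$ are strictly increasing lists of even numbers. For large $B$, two distinct such lists $u,u'$ have $h(u)=h(u')$.

Let $j$ be the first position where they differ, say with $u_j<u'_j$, and put $x=u_j+1$. Then $[x|u]$ has $j$ inversions and $[x|u']$ has $j-1$. Prefix both lists by the same list of negative numbers with exactly $n-j$ inversions, for instance $n-j$ increasing numbers followed by a smaller one. Call the results $L$ and $L'$. They have $n$ and $n-1$ inversions, and $h(L)=h(L')$ because $h$ is a catamorphism.

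Each exchange of an adjacent pair that is out of order removes one inversion. So `sort(L,R,n)` holds in the least model of clauses 1–10 for some $R$, and so does `inv(L',n-1)`. Their decorated and erased versions are derivable in $er(\mathit{Swap}^h)$, as are the required $dom$ atoms. Since $h(L)=h(L')$, they satisfy the body of the abstracted goal. $\square$

**Theorem 7 (Unbounded degree)**

*Proof.* Kharlampovich (1983) proved that the universal theory of finite nilpotent groups is undecidable. A universal sentence is equivalent to a conjunction of universally quantified implications $\bigwedge_ir_i=1\to\bigvee_jw_j=1$. The class contains the trivial group and is closed under finite direct products. So such an implication holds exactly when it holds with a single one of the $w_j$.

The following problem is therefore undecidable: given a finite group presentation and a word $w$, is $w$ nontrivial in some finite nilpotent quotient?

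Take a constant $nil$ and a unary constructor $a$ for each generator and each inverse of a generator. Include the words $aa^{-1}$ and $a^{-1}a$ among the relators, and read words as nested constructors. Let $S$ consist of the following clauses, for all unary constructors $a$ and all relators $r$:

$$eq(T,T).\qquad eq(a(T),a(U))\leftarrow eq(T,U).\qquad eq(r(T),T).$$

$$\mathit{false}\leftarrow eq(w(nil),nil).$$

We show that $S$ has a certificate if and only if $w$ is nontrivial in a finite nilpotent quotient.

Suppose that such a quotient exists. It is a direct product of groups of prime power order, so $w$ is nontrivial in a finite $p$-group quotient $Q$. Let $G$ be the additive group of the group algebra $\mathbb F_p[Q]$. Put $g_{nil}=1$ and $g_a=0$, and let $\nu_a$ be left multiplication by $a-1$. The augmentation ideal of $\mathbb F_p[Q]$ is nilpotent, so this catamorphism has finite degree. Constructor $a$ acts as left multiplication by $a$. Interpreting $eq$ as equality gives a certificate.

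Conversely, take a certificate of degree $k$. The coset $I_{eq}$ contains the diagonal of $G^2$, so it is congruence modulo a subgroup $G_0$ of $G$. By the second clause, the structure maps and the $\nu_a$ induce maps on $G/G_0$. By the third clause, every relator acts there as the identity. By the goal, $w$ does not.

On $(G/G_0)\times\mathbb Z$, define $\mu_a(v,t)=(\nu_a(v)+t\,g_a,\,0)$. On the elements $(v,1)$, which generate this group, the endomorphism $1+\mu_a$ acts as the structure map of $a$. Hence the maps $1+\mu_a$ satisfy the relators, and $w$ does not evaluate to the identity.

Every product of $k+1$ of the $\mu_a$ is zero. So they generate a nilpotent ring $\mathcal N$ without unit, and $1+\mathcal N$ is a nilpotent group. Thus $w$ is nontrivial in a finitely generated nilpotent quotient. Such groups are residually finite (see Robinson 1996), so $w$ is nontrivial in a finite nilpotent quotient.

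Finally, a computable sufficient degree would make the problem decidable by Theorem 5. $\square$
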